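# A Short Proof of Correctness and Query Complexity for Multiple Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

MQuAcq learns a constraint network by asking a user to classify partial assignments, and it can extract many constraints from one negative example. Tsouros and Stergiou gave two guarantees for it. It is correct, and it needs $O(|C_T|(\log|X|+|\Gamma|))$ queries to learn the target or collapse, plus $O(|B|)$ queries to converge. Their proof analyses the recursive search for all violated constraints and takes the costs of two subroutines from earlier work. We derive both guarantees from two short lemmas, without quoting any result and without determining which constraints the search finds. For targets that lie in the bias and have no nested scopes, the proof applies to the published pseudocode. With two lines added to one subroutine, it gives both statements in their full generality. Examples show that neither line can be left out.

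## 1 Introduction

A constraint solver is of use only once the problem has been modeled, and many users cannot write a model themselves. *Constraint acquisition* tries to build the model from classified examples. In passive acquisition the examples are supplied in advance. In active acquisition the learner chooses them and submits them to the user as queries [1].

QuAcq [5] learns one constraint from each negative example, with logarithmically many partial queries. MultiAcq [2] learns several, at a linear cost for each. MQuAcq [11, 13] learns several at a logarithmic cost for each. Its analysis, Theorems 1 and 2 of Tsouros and Stergiou [11], is the main theoretical result of their paper.

That analysis uses two lemmas, two propositions and two query bounds quoted from [5]. Its longest step, on which completeness rests, argues that the recursive function *FindAllCons* reaches every minimal scope of a negative example. We show that this step is unnecessary. It is enough to know two facts whenever the algorithm settles on an example $e$ and a set of variables $S$:

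1. $e_S$ is negative, and every candidate or target constraint that rejects it has scope exactly $S$.
2. The network learned so far accepts $e_S$.

Soundness and completeness then come from one invariant, and the query bound from counting scopes. The argument also proves termination, and that no constraint is paid for twice. Both are left implicit in [11].

The published pseudocode does not satisfy the two statements in every case. It can learn a wrong network when one target scope contains another, a defect acknowledged in [11]. It can also exceed the query bound when the target is outside the bias and $|\Gamma|$ grows. We add one line for each case and prove both theorems for all normalized targets. Corollary 1 gives what the same proof yields without these lines.

Section 2 reviews earlier proofs, and Section 3 fixes notation. Section 4 states the algorithm, and Section 5 contains the whole proof. Section 6 gives the counterexamples and two by-products, and Section 7 concludes.

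## 2 Related Work

The functions *FindScope* and *FindC* come from Bessiere et al. [5]. So does the accounting that charges positive answers to the bias and negative answers to the target. A version of *FindC* for nested scopes appears in [6]. The later algorithm MQuAcq-2 [12] replaces the recursion of *FindAllCons* by a cheaper search.

Apart from [11], the closest work is the analysis of QuAcq2 by Bessiere et al. [4]. We borrow two ideas from it: deducing completeness from the stopping test, and calling *FindC* recursively on a smaller scope. QuAcq2 also discards all candidates on a scope once that scope is learned, which plays the role of our line 22. It handles non-normalized targets, so its proofs must track conjunctions of candidates. It does not search a negative example for further constraints, so it has no need for our Lemma 2.

*FindScope* is an instance of Junker's QuickXplain [8]. Correctness proofs for this scheme were given by Bradley and Manna [7] and Rodler [9], and for a guided *FindScope* by Tsouros, Berden and Guns [10]. Our Lemma 1 is a variant of the usual induction and recursion-tree count. We apply it to the bias and the target together, so that it also describes the candidates given to *FindC*.

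The recent FastCA algorithm [3] has a short analysis. It tests the candidates one at a time, and that analysis does not apply to MQuAcq.

## 3 Background

### 3.1 Vocabulary and Constraint Networks

Let $X$ be a set of $n$ variables with finite domains. A *constraint* consists of a nonempty *scope* $S\subseteq X$ and a set of allowed assignments to $S$. A *network* is a set of constraints. It is *normalized* if no two of them have the same scope.

An *example* is an assignment $e$ to some of the variables, and $e_Y$ is its restriction to $Y$. A constraint *rejects* $e$ if $e$ assigns its whole scope in a way that is not allowed. We write $\kappa_C(e)$ for the set of constraints of $C$ that reject $e$, and say that $C$ *accepts* $e$ if this set is empty. The complete assignments accepted by $C$ form $sol(C)$.

### 3.2 Interactive Learning

The user has a normalized *target* $C_T$ with $m$ constraints. An example is *positive* if $C_T$ accepts it, and *negative* otherwise. The learner maintains a learned network $C_L$ and a set $B$ of candidates, the *bias*, built from a language $\Gamma$. The target is *representable* if $C_T\subseteq B$. In hypotheses and bounds, $B$ means the initial bias.

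As in the proofs of [11], all scopes have at most $k$ variables, where $k$ is a constant. Let $g$ be the largest number of candidates with the same scope. Then $g\le k!\,|\Gamma|=O(|\Gamma|)$. Logarithms are in base 2.

The query $\mathrm{ASK}(e)$ returns "yes" exactly when $e$ is positive. **Every "yes" also deletes $\kappa_B(e)$ from $B$.** We leave this update out of the pseudocode.

## 4 The MQuAcq Algorithm

Without the two starred lines, the code below restates Algorithms 6, 7, 2 and 3 of [11]. The instruction "collapse" ends the run. All choices are arbitrary, and searches for examples are exact, with no time limit.

```
MQuAcq
 1   C_L ← ∅
 2   loop
 3      if sol(C_L) = ∅ then collapse
 4      if B accepts every solution of C_L then return "converged"
 5      choose e ∈ sol(C_L) rejected by B;  FindAllCons(e, X, ∅)

FindAllCons(e, Y, Scopes)
 6   if every constraint of κ_{B∖C_L}(e_Y) has its scope in Scopes then return ∅
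 7   N ← ∅
 8   if Scopes ≠ ∅ then
 9      pick S ∈ Scopes
10      for each x ∈ S do N ← N ∪ FindAllCons(e, Y∖{x}, N ∪ (Scopes∖{S}))
11   else if ASK(e_Y) = no then
12      S ← FindScope(e, ∅, Y, false);  FindC(e, S)
13      N ← {S} ∪ FindAllCons(e, Y, {S})
14   return N

FindScope(e, R, Y, ask)
15   if ask then: if ASK(e_R) = no then return ∅
16   if |Y| = 1 then return Y
17   split Y into Y1, Y2 with |Y1| = ⌈|Y|/2⌉
18   S1 ← FindScope(e, R ∪ Y1, Y2, true)
19   S2 ← FindScope(e, R ∪ S1, Y1, S1 ≠ ∅)
20   return S1 ∪ S2

FindC(e, S)
21   delete from B the constraints with scope S that are implied by C_L
22*  if C_L has a constraint with scope S then collapse
23   Δ ← κ_B(e_S);  if Δ = ∅ then collapse
24   while C_L accepts an example a on S with ∅ ≠ κ_Δ(a) ≠ Δ do
25      if ASK(a) = yes then Δ ← Δ ∖ κ_Δ(a)
26*     else if (S' ← FindScope(a, ∅, S, false)) ≠ S then FindC(a, S')
27      else Δ ← κ_Δ(a)
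28   add any c ∈ Δ to C_L
```

Line 6 follows the explanation of this test in the text of [11]. At line 21, a constraint is *implied* by $C_L$ if it rejects no example, partial or complete, that $C_L$ accepts. Example 1 shows that the algorithm would be incorrect if only complete examples were considered.

## 5 Analysis

We first prove the two facts listed in the introduction. They hold for every target, with or without the starred lines.

**Lemma 1.** *If $e_Y$ is negative, then FindScope$(e,\emptyset,Y,\mathrm{false})$ returns a set $S\subseteq Y$ such that $e_S$ is negative and, from then on, every constraint of $B\cup C_T$ that rejects $e_S$ has scope $S$. It asks at most $2k\lceil\log|Y|\rceil$ queries.*

*Proof.* Call $R$ *clean* if no constraint of $B\cup C_T$ rejects $e_R$. Consider a call in which $e_{R\cup Y}$ is negative and either *ask* is true or $R$ is clean. The initial call is of this kind. We show by induction on $|Y|$ that its output $S\subseteq Y$ satisfies:

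> (1) $e_{R\cup S}$ is negative, and every constraint of $B\cup C_T$ that rejects it involves all the variables of $S$.

Since $B$ only shrinks, cleanness and (1) persist once they hold.

A return at line 15 satisfies (1) trivially. Past that line $R$ is clean, which gives (1) at line 16. If $Y$ is split, induction applies at line 18, so $e_{R\cup Y_1\cup S_1}$ is negative. Induction therefore applies at line 19 too, since $R\cup S_1$ is clean when $S_1=\emptyset$. Hence $e_{R\cup S_1\cup S_2}$ is negative, and any constraint of $B\cup C_T$ rejecting it involves $S_2$. Such a constraint also rejects $e_{R\cup Y_1\cup S_1}$, so it involves $S_1$. This proves (1), and $R=\emptyset$ gives the first claim.

The final output is thus a target scope and has at most $k$ variables. A call that splits has $R$ clean, so by (1) it contributes at least one of these variables. Calls at the same depth have disjoint sets $Y$, so at most $k$ of them split. Splits occur at no more than $\lceil\log|Y|\rceil$ depths, and every query is asked by one of the two children of a split. ∎

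**Lemma 2.** *Whenever FindC$(e,S)$ is called, $C_L$ accepts $e_S$.*

*Proof.* At line 26 this holds by the choice of the example. At line 12 we have $Scopes=\emptyset$, so it suffices to prove that on entry to *FindAllCons*:

> (2) every constraint of $C_L$ that rejects $e_Y$ has its scope in $Scopes$.

Line 12 learns only candidates whose scope lies within $S$. By Lemma 1, those that reject $e$ have scope $S$, which line 13 records. So each call returns the scopes of all the constraints rejecting $e$ that were learned during it.

Now (2) holds at line 5 because $e\in sol(C_L)$. It passes to the calls at lines 10 and 13, because they receive the newly recorded scopes, and the scope $S$ dropped at line 10 is not contained in $Y\setminus\{x\}$. ∎

**Theorem 1.** *If $C_T\subseteq B$, then MQuAcq halts with $sol(C_L)=sol(C_T)$. It reports convergence if $C_T$ has a solution, and collapses at line 3 otherwise.*

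*Proof.* Halting is part of Theorem 2, whose proof does not use this theorem. Let $T$ be the set of target constraints whose scope occurs in $C_L$. We maintain the following invariant, which holds initially:

> (3) $C_T\subseteq B$, and $C_L$ and $T$ accept the same partial and complete examples.

A "yes" never deletes a target constraint, so only *FindC* needs checking. By Lemmas 1 and 2, in a call *FindC*$(e,S)$ the unique target constraint $t$ with scope $S$ rejects $e_S$, while $C_L$ accepts $e_S$. Hence line 21 does not delete $t$. Also $t\notin T$ by (3), and $t\in\Delta$ at line 23, so neither line 22 nor line 23 collapses.

The constraint $t$ stays in $\Delta$: it accepts $a$ when line 25 hears "yes", and by Lemma 1 it rejects $a$ at line 27. When the loop ends, no example accepted by $C_L$ distinguishes $c$ from $t$. Adding $c$ to $C_L$, and thereby $t$ to $T$, preserves (3).

*Soundness.* Since $T\subseteq C_T$, we have $sol(C_T)\subseteq sol(T)=sol(C_L)$.

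*Completeness.* The run ends at line 3 or line 4, according to whether $sol(C_L)$ is empty. In both cases $sol(C_L)\subseteq sol(B)\subseteq sol(C_T)$. ∎

We turn to the number of queries. As in [11], they are of two kinds, which may be interleaved. The positive queries at line 11 serve to prove convergence. All the others serve to find the target or to collapse.

**Theorem 2.** *For every target, representable or not, MQuAcq halts. It asks at most $|B|$ positive queries at line 11, and $O(|C_T|(\log|X|+|\Gamma|))$ other queries.*

*Proof.* By the test at line 6, each "yes" at line 11 deletes a candidate. This gives the first bound.

By Lemma 1, *FindC* is called only on target scopes. The calls that pass line 22 have distinct scopes, because an earlier call has either learned a constraint on its scope or is still running on a strictly larger one. So at most $m$ calls pass line 22, and there are at most $m+1$ calls in all.

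Put $q(s)=1+2k\lceil\log s\rceil$. Each "no" at line 11 leads to a call of *FindC* and, together with the *FindScope* that follows, costs at most $q(n)$ queries. Each iteration of line 24 costs at most $q(k)$ queries, not counting a recursive *FindC*. It either starts such a call or shrinks $\Delta$. By Lemma 1 we have $|\Delta|\le g$, and $\Delta$ stays nonempty, so there are at most $m+m(g-1)=mg$ iterations overall. The total is at most
$$(m+1)\,q(n)+mg\,q(k),$$
and is zero if $m=0$. This is $O(m(\log n+|\Gamma|))$.

Every pass through line 5 asks a query, so a run could be infinite only through an infinite chain of nested calls of *FindAllCons*. Along such a chain $Scopes$ shrinks at every step, unless a constraint was learned between the starts of the two calls. This exception occurs at most $m$ times, so the chain is finite. ∎

**Corollary 1.** *Remove the starred lines, leaving the pseudocode of [11].*

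*(a) If $C_T\subseteq B$ and no target scope contains another, both theorems still hold. Moreover, each learned constraint allows exactly the same assignments as the target constraint on its scope.*

*(b) For every target, Theorem 2 holds with $g|C_T|$ in place of $|C_T|$. In particular, it holds as stated for each fixed language.*

*Proof.* (a) Here $t$ is the only target constraint that can reject an example on $S$. So it rejects $a$ at line 27, which is all that line 26 was needed for. The proof of Theorem 1 shows that no scope is found twice, which is all that line 22 was needed for. Finally, $C_L$ has no constraint within $S$ at line 24, so $c$ and $t$ agree on all examples on $S$.

(b) Each completed call of *FindC* learns a candidate on a target scope. This candidate rejects $e_S$, so it is new by Lemma 2. Hence at most $gm$ calls are completed, and the rest of the proof is unchanged. ∎

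The condition on scopes in (a) is also used in the original proof, through the hypothesis of [11, Proposition 2].

## 6 Discussion

Nothing in this section is needed for the two theorems.

### 6.1 On the details of FindC

The following examples justify our reading of line 21 and the two added lines.

**Example 1 (line 21).** Suppose that "implied" referred only to complete examples. Take domains $\{1,2,3\}$, let $B=C_T=\{x_1<x_2,\ x_2<x_3,\ x_1<x_3\}$, and let $e=(3,2,1)$. Taking variables in index order, the algorithm learns $x_1<x_2$. It then drops $x_1$ and learns $x_2<x_3$. Next it drops $x_2$ instead and finds the scope $\{x_1,x_3\}$. Line 21 would now delete $x_1<x_3$, and the run would collapse on a satisfiable, representable target.

**Example 2 (line 26).** Take two variables with domain $\{1,2,3\}$, let $C_T=\{x\ne3,\ x\ne y\}$, and let $B=C_T\cup\{x<y\}$. The example $(1,1)$ gives $\Delta=\{x\ne y,\ x<y\}$. The query $(3,1)$ separates these candidates, but it is negative because of $x\ne3$. Without line 26, the algorithm learns $x<y$ and reports convergence. It has lost the solution $(2,1)$.

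**Example 3 (line 22).** Take $n=2^g$ variables with domain $\{0,\dots,g\}$, and let
$$B=\{x_i\ne v: 1\le i\le n,\ 1\le v\le g\},\qquad C_T=\{x_i=0:1\le i\le n\}.$$
Here $|\Gamma|=g$. Let line 5 always choose an example with a single nonzero value $x_i=v$. Without line 22, each round learns just $x_i\ne v$, after at least $g$ queries to isolate $x_i$. There are $ng$ rounds and hence at least $ng^2$ queries. But $|C_T|(\log n+|\Gamma|)+|B|=3ng$, so the bound fails as $g$ grows.

### 6.2 On learning all minimal scopes

A *minimal scope* of $e$ is an inclusion-minimal set $M$ such that $e_M$ is negative. The enumeration property that we bypassed can be recovered from termination.

**Proposition 1.** *If $C_T\subseteq B$, the call at line 5 learns a constraint on every minimal scope $M$ of $e$.*

*Proof.* By minimality, some $t\in C_T$ with scope $M$ rejects $e$. Suppose that line 12 never finds $M$ during this call. Then $M$ never enters $Scopes$, and $t$ stays in $B\setminus C_L$, by (3) and the proof of Lemma 2. So every call with $M\subseteq Y$ passes line 6.

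If $Scopes=\emptyset$, such a call reaches line 13 with the same $Y$. Otherwise the set $S$ picked at line 9 differs from $M$, and $e_S$ is negative. So there is an $x\in S\setminus M$, and $M\subseteq Y\setminus\{x\}$. In both cases the call has a child whose variables include $M$. This yields an infinite chain of calls, contrary to Theorem 2. ∎

### 6.3 On convergence

Convergence is also defined in [11] in terms of the answers received. This form follows too, with competing networks taken from the same class as the target.

**Proposition 2.** *If $C_T\subseteq B$, the final network $C_L$ agrees with all the answers. Every normalized $C\subseteq B$ that agrees with them satisfies $sol(C)=sol(C_L)$.*

*Proof.* The same run is possible with $C$ as the target, so Theorem 1 gives the second claim.

By (3), $C_L$ accepts the positive examples. In *FindScope*, the set $R\cup S$ of (1) can only grow from a call to its children, so it always contains the final output. A call that hears "no" has $S=\emptyset$, so its $R$ contains that output. Thus every negative query, whether asked at line 11, 15 or 25, is rejected by the target constraint on a scope passed to *FindC*. All these constraints end up in $T$, and (3) applies. ∎

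Both propositions also hold, with the same proofs, in the setting of Corollary 1(a).

## 7 Conclusion

The guarantees of MQuAcq follow from two local facts: *FindScope* isolates one target scope, and the example passed to *FindC* is not already explained by the learned network. Completeness comes from the stopping test, and the query bound comes from treating each target scope once. Whether *FindAllCons* finds every violated constraint plays no part in either guarantee.
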